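# A Short Proof of the Convergence Rate Bounds for Half-Quadratic Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multiplicative and the additive half-quadratic iterations for least squares with convex regularization. Nikolova and Ng [*SIAM J. Sci. Comput.*, 27 (2005), pp. 937–966] showed that both converge to the minimizer, and gave explicit bounds on their root-convergence factors. We give a short self-contained proof of these results, with the same constants, for $\mathcal C^2$ potentials satisfying their convexity, concavity, and nondegeneracy assumptions. Apart from the usual descent step, the proof consists of a secant identity for the gradient and one application of the Cauchy–Schwarz inequality. The same argument serves both forms. The rate bounds need no convex conjugacy, no derivative of the weights, and no general theorem on fixed-point iterations. When the observation matrix is injective, the argument also gives a rate bound for Huber's potential, which is not $\mathcal C^2$.

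**Key words.** half-quadratic regularization, convergence analysis, root-convergence factor, quadratic majorization, signal and image restoration

**AMS subject classifications.** 65K10, 65F22, 94A08, 94A12

## 1. Introduction

We are concerned with the recovery of a signal or an image from data $y\in\mathbb R^q$ by minimizing over $x\in\mathbb R^p$ the cost function

$$
J(x)=\|Ax-y\|^2+\beta\sum_{i=1}^r\phi(g_i^Tx). \tag{1.1}
$$

Here $A\in\mathbb R^{q\times p}$ is the observation matrix, $\beta>0$, and the $g_i^T$ are the rows of a matrix $G\in\mathbb R^{r\times p}$, usually a difference operator. Except in section 4.1, we work under the standing assumptions of Nikolova and Ng [14]:

$$
\ker A\cap\ker G=\{0\}, \tag{1.2}
$$

$$
\phi\text{ is convex, even, and }\mathcal C^2;\qquad A^TA\text{ is invertible or }\phi''>0\text{ on }\mathbb R. \tag{1.3}
$$

Typical edge-preserving potentials are $\sqrt{\alpha+t^2}$ and $\log\cosh(\alpha t)$, with $\alpha>0$.

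A half-quadratic (HQ) method alternates two operations: an explicit update of an auxiliary vector, and the solution of a linear system whose matrix belongs to the family

$$
H(b)=2A^TA+\beta G^T\operatorname{diag}(b)\,G,\qquad b\in\mathbb R^r. \tag{1.4}
$$

The Hessian of $J$ belongs to this family too. With scalar functions acting on vectors entrywise,

$$
DJ(x)=2A^T(Ax-y)+\beta G^T\phi'(Gx),\qquad D^2J(x)=H(\phi''(Gx)). \tag{1.5}
$$

**Remark 1.** *We have $u^TH(b)u=2\|Au\|^2+\beta\sum_i b_i(g_i^Tu)^2$. Hence (1.2) makes $H(b)$ positive definite when all $b_i>0$. If $A^TA$ is invertible, it is enough that all $b_i\ge0$.*

The *multiplicative* form of the method is due to Geman and Reynolds [6], and the *additive* form to Geman and Yang [7]. Convergence was studied in [2, 4, 11]. The multiplicative form coincides with the gradient linearization iteration [13], whose linear convergence has been analyzed under the names of generalized Weiszfeld method [16], lagged diffusivity [3], and Kačanov scheme [8]. Rates for both HQ forms were obtained in [14] and by Allain, Idier, and Goussard [1]. For related majorization–minimization algorithms, see [5, 9, 12].

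For an iteration $x^{(k)}=F(x^{(k-1)})$ converging to $\hat x$, the speed is measured in [14] by the root-convergence factor

$$
C(F,\hat x)=\sup_{x^{(0)}\in\mathbb R^p}\ \limsup_{k\to\infty}\|x^{(k)}-\hat x\|^{1/k}. \tag{1.6}
$$

The main results of [14] are its Theorems 2.3 and 3.1 and Corollaries 2.5 and 3.3. They assert global convergence, and they bound the spectral radius of $DF(\hat x)$ and the factor $C(F,\hat x)$ by an explicit number smaller than 1.

Our purpose is to prove all four statements by a simpler argument. In either form, one step multiplies the error $x-\hat x$ by a matrix

$$
I-H(b)^{-1}H(s),
$$

where $b$ contains the current weights and $s$ contains secant slopes of $\phi'$. The Cauchy–Schwarz inequality bounds this matrix in the norm defined by $H(b)$, and at $x=\hat x$ the bound is exactly the constant of [14]. Because it bounds a norm, it controls the spectral radius and the errors at the same time. The tools are classical; section 4.3 gives their sources and says which steps of earlier proofs are avoided.

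**Organization of the paper.** Section 2 contains the proof for the multiplicative form, and section 3 applies it to the additive form. Section 4 gives an extension to $\mathcal C^1$ potentials and comparisons. Section 5 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, $\rho$ for the spectral radius, and $\mathbb 1$ for the vector of ones. For a symmetric positive definite matrix $B$, written $B\succ0$, we put $\|u\|_B=(u^TBu)^{1/2}$ and use the same symbol for the induced matrix norm. Thus $\rho(M)\le\|M\|_B$. The smallest eigenvalue of $A^TA$ is $\nu^2$. Each form comes with a constant $c>0$, and we set

$$
K=\frac{\beta c\|G\|^2}{2\nu^2+\beta c\|G\|^2}\in[0,1]. \tag{1.7}
$$

The denominator is positive by (1.2).

## 2. The multiplicative form

### 2.1. Preliminary facts

In this section we suppose that

$$
t\mapsto\phi(\sqrt t)\ \text{ is concave on }[0,\infty),\qquad c:=\phi''(0)>0. \tag{2.1}
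$$

The weight function, denoted $\sigma$ in [14], is $w(t)=\phi'(t)/t$ for $t\ne0$, with $w(0)=c$. Since $\phi'(0)=0$, it can be written as

$$
w(t)=\int_0^1\phi''(\tau t)\,d\tau. \tag{2.2}
$$

Starting from any $x^{(0)}\in\mathbb R^p$, the iteration is

$$
b^{(k)}=w(Gx^{(k-1)}),\qquad H(b^{(k)})\,x^{(k)}=2A^Ty. \tag{2.3}
$$

**Lemma 2.1.** *Under (1.3) and (2.1), the function $w$ is even, continuous, and positive. For all $t,h\in\mathbb R$,*

$$
0\le\phi''(t)\le w(t)\le c, \tag{2.4}
$$

$$
\phi(t+h)\le\phi(t)+\phi'(t)h+\tfrac12w(t)h^2. \tag{2.5}
$$

*Proof.* The first three properties follow from (2.2), since $\phi''$ is even, continuous, nonnegative, and positive at $0$. The concave function $f(u)=\phi(\sqrt u)$ has derivative $\frac12w(\sqrt u)$ on $[0,\infty)$, one-sided at $0$. This derivative is nonincreasing, so $w\le w(0)=c$. The tangent inequality

$$
f((t+h)^2)\le f(t^2)+\tfrac12w(t)(2th+h^2)
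$$

is (2.5). Comparing (2.5) with Taylor's formula as $h\to0$ gives $\phi''(t)\le w(t)$. $\square$

The next lemma concerns $J$ alone and applies to both forms.

**Lemma 2.2.** *Under (1.2)–(1.3), the function $J$ has compact sublevel sets and a unique minimizer $\hat x$. There is a continuous map $s:\mathbb R^p\to\mathbb R^r$, with $s(\hat x)=\phi''(G\hat x)$, such that*

$$
DJ(x)=H(s(x))\,(x-\hat x)\quad\text{and}\quad H(s(x))\succ0\qquad\forall x\in\mathbb R^p. \tag{2.6}
$$

*Proof.* Since $\phi\ge\phi(0)$, both $Ax$ and $\phi(Gx)$ are bounded on a sublevel set. If $A^TA$ is invertible, this bounds $x$. Otherwise $\phi''>0$, so $\phi(t)\to\infty$ as $|t|\to\infty$. Then $Gx$ is bounded too, and (1.2) bounds $x$. Thus the sublevel sets are compact and a minimizer $\hat x$ exists. Put

$$
s(x)=\int_0^1\phi''\big(G\hat x+\tau G(x-\hat x)\big)\,d\tau .
$$

As $DJ(\hat x)=0$, integrating the Hessian (1.5) along the segment from $\hat x$ to $x$ gives the identity in (2.6). Positive definiteness follows from (1.3) and Remark 1. In particular, $DJ$ vanishes only at $\hat x$. $\square$

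### 2.2. Convergence analysis

Define

$$
\mathcal H(x)=H(w(Gx)),\qquad F(x)=x-\mathcal H(x)^{-1}DJ(x),\qquad \mathcal R(t)=1-\frac{\phi''(t)}{w(t)}. \tag{2.7}
$$

By Lemma 2.1 and Remark 1, $\mathcal H(x)\succ0$, the map $F$ is continuous, and $\mathcal R$ is even and continuous with values in $[0,1]$.

**Theorem 2.3** (cf. [14, Theorem 2.3]). *Assume (1.2), (1.3), and (2.1), and let $\{x^{(k)}\}$ be generated by (2.3). Then:*

(i) *$x^{(k)}=F(x^{(k-1)})$ for all $k\ge1$. If $\phi$ is $\mathcal C^3$ near zero, then $F$ is $\mathcal C^1$ on $\mathbb R^p$.*

(ii) *The sequence $\{x^{(k)}\}$ converges to the unique minimizer $\hat x$ of $J$.*

(iii) *$F$ is differentiable at $\hat x$ and, with $\mu=\max_i|g_i^T\hat x|$,*

$$
\rho(DF(\hat x))\le K\max_{1\le i\le r}\mathcal R(|g_i^T\hat x|)\le K\sup_{0\le t\le\mu}\mathcal R(t)<1. \tag{2.8}
$$

*Proof.* (i) Since $tw(t)=\phi'(t)$, formula (1.5) gives $\mathcal H(x)x-DJ(x)=2A^Ty$. Thus $\mathcal H(x)F(x)=2A^Ty$, which is (2.3). The function $w(t)=\phi'(t)/t$ is $\mathcal C^1$ away from zero. If $\phi$ is $\mathcal C^3$ near zero, then (2.2) shows that $w$ is $\mathcal C^1$ there as well, and so $F$ is $\mathcal C^1$.

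(ii) Summing (2.5) over the rows of $G$ and expanding the data term, we get

$$
J(x+h)\le J(x)+DJ(x)^Th+\tfrac12h^T\mathcal H(x)h .
$$

Take $h=-\mathcal H(x)^{-1}DJ(x)$. Since $w\le c$, the eigenvalues of $\mathcal H(x)$ are at most $L=\|H(c\mathbb 1)\|$, and therefore

$$
J(x)-J(F(x))\ge\tfrac12DJ(x)^T\mathcal H(x)^{-1}DJ(x)\ge\frac{\|DJ(x)\|^2}{2L}. \tag{2.9}
$$

So $J(x^{(k)})$ decreases to a finite limit, and $DJ(x^{(k)})\to0$. The iterates stay in a compact sublevel set, on which the continuous map $x\mapsto H(s(x))^{-1}$ is bounded. By (2.6),

$$
x^{(k)}-\hat x=H(s(x^{(k)}))^{-1}DJ(x^{(k)})\to0 .
$$

(iii) Substituting (2.6) into the definition of $F$ gives the exact error formula

$$
F(x)-\hat x=M(x)(x-\hat x),\qquad M(x)=I-H(w(Gx))^{-1}H(s(x)). \tag{2.10}
$$

Since $M$ is continuous, (2.10) says that $F$ is differentiable at $\hat x$ and that $DF(\hat x)=M(\hat x)$. Matrices of this shape satisfy the following estimate.

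**Lemma 2.4.** *Assume (1.2), let $c>0$, and let $K$ be given by (1.7). For all $b\in(0,c]^r$ and $s\in\mathbb R^r$,*

$$
\|I-H(b)^{-1}H(s)\|_{H(b)}\le K\max_{1\le i\le r}\Big|1-\frac{s_i}{b_i}\Big|. \tag{2.11}
$$

*Proof of Lemma 2.4.* Put $P(u)=\beta\sum_ib_i(g_i^Tu)^2$, so that $\|u\|_{H(b)}^2=2\|Au\|^2+P(u)$. By (1.7),

$$
(1-K)P(u)\le(1-K)\beta c\|G\|^2\|u\|^2=2K\nu^2\|u\|^2\le2K\|Au\|^2 .
$$

Hence $P(u)\le K\|u\|_{H(b)}^2$ for every $u$. Let $m$ be the maximum in (2.11), and let $v=u-H(b)^{-1}H(s)u$. Then $H(b)v=\beta G^T\operatorname{diag}(b-s)Gu$, and the Cauchy–Schwarz inequality gives

$$
\|v\|_{H(b)}^2=\beta\sum_{i=1}^r(b_i-s_i)(g_i^Tu)(g_i^Tv)\le m\sqrt{P(u)P(v)}\le Km\,\|u\|_{H(b)}\|v\|_{H(b)}.\qquad\square
$$

To finish the proof of the theorem, take $b=w(G\hat x)$ and $s=\phi''(G\hat x)$ in the lemma:

$$
\rho(M(\hat x))\le\|M(\hat x)\|_{\mathcal H(\hat x)}\le K\max_{1\le i\le r}\mathcal R(|g_i^T\hat x|). \tag{2.12}
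$$

This is the first inequality in (2.8), and the second holds by the definition of $\mu$. For the third, if $A^TA$ is invertible then $K<1$. Otherwise $\phi''>0$, so $\mathcal R<1$ everywhere, and the supremum of $\mathcal R$ over $[0,\mu]$ is attained. $\square$

**Corollary 2.5** (cf. [14, Corollary 2.5]). *Under (1.2), (1.3), and (2.1), for any choice of norm in (1.6),*

$$
C(F,\hat x)\le K\max_{1\le i\le r}\mathcal R(|g_i^T\hat x|)\le K\sup_{0\le t\le\mu}\mathcal R(t)<1. \tag{2.13}
$$

*Proof.* By (2.10),

$$
\|x^{(k+1)}-\hat x\|_{\mathcal H(\hat x)}\le\|M(x^{(k)})\|_{\mathcal H(\hat x)}\,\|x^{(k)}-\hat x\|_{\mathcal H(\hat x)} .
$$

Let $\theta$ be any number larger than the right side of (2.12). Since $M(x^{(k)})\to M(\hat x)$, the first factor on the right is eventually smaller than $\theta$. Hence $x^{(k)}-\hat x=O(\theta^k)$ in this norm, and so in every norm. $\square$

**Remark 2.** *The proofs of (ii), (iii), and Corollary 2.5 do not use the formula for $w$. Under (1.2)–(1.3), they apply to the iterates of the map $F$ in (2.7) for any $w$ and $c$ with the properties listed in Lemma 2.1.*

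## 3. The additive form

### 3.1. Preliminary facts

We now replace (2.1) by the assumption that

$$
c>0\quad\text{and}\quad t\mapsto\tfrac12ct^2-\phi(t)\ \text{ is convex}. \tag{3.1}
$$

The iteration uses the fixed matrix $\mathcal H=H(c\mathbb 1)\succ0$:

$$
b^{(k)}=cGx^{(k-1)}-\phi'(Gx^{(k-1)}),\qquad \mathcal Hx^{(k)}=2A^Ty+\beta G^Tb^{(k)}. \tag{3.2}
$$

The constant weight $w\equiv c$ has all the properties listed in Lemma 2.1. Indeed, (3.1) gives $\phi''\le c$, and (2.5) is the tangent inequality for the convex function in (3.1). With this weight, (2.7) becomes

$$
F(x)=x-\mathcal H^{-1}DJ(x),\qquad \mathcal R(t)=1-\frac{\phi''(t)}{c}. \tag{3.3}
$$

### 3.2. Convergence analysis

**Theorem 3.1** (cf. [14, Theorem 3.1 and Corollary 3.3]). *Assume (1.2), (1.3), and (3.1). Let $\{x^{(k)}\}$ be generated by (3.2), and let $F$ and $\mathcal R$ be given by (3.3). Then:*

(i) *$x^{(k)}=F(x^{(k-1)})$ for all $k\ge1$, and $F$ is $\mathcal C^1$ on $\mathbb R^p$.*

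(ii) *For every $x\in\mathbb R^p$, with $\mu(x)=\max_i|g_i^Tx|$,*

$$
\rho(DF(x))\le K\max_{1\le i\le r}\mathcal R(|g_i^Tx|)\le K\sup_{0\le t\le\mu(x)}\mathcal R(t)<1 .
$$

(iii) *The sequence $\{x^{(k)}\}$ converges to the unique minimizer $\hat x$ of $J$, and (2.13) holds with $\mu=\mu(\hat x)$ for any choice of norm in (1.6).*

*Proof.* By (1.5),

$$
\mathcal HF(x)=\mathcal Hx-DJ(x)=2A^Ty+\beta G^T\big(cGx-\phi'(Gx)\big),
$$

which is (3.2). Since $J$ is $\mathcal C^2$, this proves (i).

Next, $DF(x)=I-H(c\mathbb 1)^{-1}H(\phi''(Gx))$. Lemma 2.4 gives the first inequality in (ii), and the other two follow as in (2.8). Statement (iii) is Remark 2 with $w\equiv c$. $\square$

This completes the proof of the four results of [14].

## 4. Extension and comparisons

### 4.1. Potentials that are not twice differentiable

Huber's potential equals $t^2/2$ for $|t|\le\alpha$ and $\alpha|t|-\alpha^2/2$ otherwise. It is not $\mathcal C^2$, and the corresponding map $F$ need not be differentiable at $\hat x$. For the additive form, a treatment by subdifferentials is suggested in [14, section 3.3]. Secant slopes cover both forms when $A^TA$ is invertible.

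**Proposition 4.1.** *Let $A^TA$ be invertible, and let $\phi$ be convex, even, and $\mathcal C^1$. Consider either of the following:*

(a) *the iteration (2.3), where $\phi(\sqrt{\cdot})$ is concave and $w(t)=\phi'(t)/t$ has a limit $w(0)=c\in(0,\infty)$ at zero;*

(b) *the iteration (3.2), where (3.1) holds and $w\equiv c$.*

*Then the iterates converge to the unique minimizer $\hat x$ of $J$, and $C(F,\hat x)\le K<1$. Moreover,*

$$
\|F(x)-\hat x\|_{\mathcal H(x)}\le K\,\|x-\hat x\|_{\mathcal H(x)}\qquad\forall x\in\mathbb R^p. \tag{4.1}
$$

*Proof.* The weight $w$ is even, continuous, and positive. In case (a), positivity holds because $\phi'$ is nondecreasing and is positive just to the right of zero. Our derivations of $w\le c$, of (2.5), of $x^{(k)}=F(x^{(k-1)})$, and of (2.9) used only first derivatives, so they remain valid. Since $J(x)\ge\|Ax-y\|^2+\beta r\phi(0)$, a minimizer $\hat x$ exists, and (2.9) gives $DJ(x^{(k)})\to0$.

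Fix $x$ and $i$, and write $t=g_i^Tx$ and $t+h=g_i^T\hat x$. Put $s_i=(\phi'(t+h)-\phi'(t))/h$ if $h\ne0$, and $s_i=w(t)$ otherwise. Then $DJ(x)=H(s)(x-\hat x)$. The tangent inequalities for $\phi$ at $t$ and $t+h$, together with (2.5), give

$$
\phi'(t)h+\phi'(t+h)h\le\phi(t+2h)-\phi(t)\le2\phi'(t)h+2w(t)h^2 .
$$

Since $\phi'$ is nondecreasing, it follows that $0\le s_i\le2w(t)$, that is, $|1-s_i/w(t)|\le1$. Formula (2.10), with this $s$, and Lemma 2.4 now give (4.1).

From $s_i\ge0$ we also get $\|DJ(x)\|\ge2\nu^2\|x-\hat x\|$. Hence $\hat x$ is unique and $x^{(k)}\to\hat x$. Finally, $\mathcal H(x^{(k)})\to\mathcal H(\hat x)\succ0$, so (4.1) yields

$$
\|x^{(k+1)}-\hat x\|_{\mathcal H(\hat x)}\le(K+o(1))\,\|x^{(k)}-\hat x\|_{\mathcal H(\hat x)} .
$$

We conclude as in Corollary 2.5. $\square$

Huber's potential satisfies (a) with $c=1$, and (b) with any $c\ge1$. In case (a) the norm in (4.1) depends on $x$, so (4.1) does not say that $F$ is a contraction in a fixed norm; compare [14, Remark 6].

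### 4.2. The bounds for the two forms

Suppose that (1.2), (1.3), (2.1), and (3.1) all hold. The constant $c$ of the additive form is at least $\phi''(0)$, which is the maximum of the multiplicative weight. Now $K$ is nondecreasing in $c$, and $\mathcal R(t)$ is nondecreasing in $w(t)$. Hence the bound (2.13) for the multiplicative form never exceeds the bound for the additive form, as observed in [14, section 4.2].

### 4.3. Relation to earlier proofs

The table sets the two proofs side by side.

| Step | In [14] | Here |
|---|---|---|
| Descent | Augmented cost function, built by convex conjugacy | Tangent inequality (2.5) |
| Convergence | Uniform eigenvalue bound and vanishing steps for one form, a contraction argument for the other | (2.6) and (2.9) for both forms |
| Linearization, multiplicative form | Differentiation of the weight and of the linear system, and a splitting of $DF$ | Substitution of (2.6) into $F$ |
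| Explicit constant | An eigenvector analysis for each form | One Cauchy–Schwarz estimate |
| Root-convergence factor | Linear convergence theorem of [15] | Norms taken in (2.10) |

We use none of the growth conditions at infinity imposed in [14]. The third derivative at zero is used only for the assertion that $F$ is $\mathcal C^1$, and not for convergence or for the rate. For the multiplicative form, [14] infers convergence from $\|x^{(k+1)}-x^{(k)}\|\to0$. That inference needs a further argument, and the use of (2.6) avoids it.

Several ingredients are taken from earlier work.

- Both majorants (2.5) are classical in robust regression [10], and the multiplicative one underlies [3, 16].
- The descent inequality (2.9) is standard; see, for example, [12, Proposition 2.8]. We claim no improvement of this step.
- Writing both iterations as in (2.7) is the viewpoint of [14] and [1].
- The averaged Hessian in (2.6) is a standard device, used for majorization methods in [5, Appendix B].
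- The norm defined by a fixed curvature matrix is used in [9], among other places.
- It is known from [15, Chapter 10] that continuity of $\mathcal H$ suffices for differentiability of $F$ at a fixed point.

The shortest proof that we can assemble from these sources starts with (2.9) and then takes three steps. It finds $DF(\hat x)$ by the result of [15] just mentioned, estimates the eigenvalues of this matrix, and applies the linear convergence theorem. That theorem, which goes back to Ostrowski, is proved by constructing a norm in which a given matrix has norm close to its spectral radius, and then iterating as in Corollary 2.5.

Here (2.10) and Lemma 2.4 take the place of the three steps. The algorithm itself supplies the norm, so there is no passage to eigenvalues and back. This is also why the argument extends to section 4.1, where $DF(\hat x)$ may not exist. The linear convergence theorem gives in addition the equality $C(F,\hat x)=\rho(DF(\hat x))$. That equality is not part of the four statements, and we neither use nor prove it.

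Another approach is to contract $J(x^{(k)})-J(\hat x)$, as in [5, 8, 12]. Passing from there to the iterates costs a square root. To reach (2.13) in this way, one would need to contract the objective by the square of the constant in (2.13).

Our comparison with [14] is step by step. The comparison with the other works, in particular [1], is at the level of methods and has not been checked line by line against their proofs.

## 5. Concluding remarks

Under (1.2)–(1.3) and the assumption (2.1) or (3.1) proper to each form, the convergence theorems of [14] follow from a tangent inequality, a secant identity, and Lemma 2.4. The proof also explains the two factors in the rate. The constant $K$ bounds the share of the regularization term in $u^TH(b)u$, and $\mathcal R$ is the relative gap between the weight and the curvature of $\phi$. The two HQ forms differ in this analysis only through the choice of the weight.
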